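# ITERATION LOWER BOUNDS FOR BALANCED TARGET SEQUENCES FOR A LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Mizuno's method solves a positive semi-definite linear complementarity problem in $O(n^{0.5}L)$ iterations from a badly centered point by following targets whose components may differ by a factor $2^{\Theta(L)}$. We ask how far this factor can be reduced. Suppose that it is at most $\Gamma\le n^{0.5}$ and that no damped Newton step changes a variable by more than a factor of two. We show that $O(nL/\Gamma)$ steps suffice and that, for every fixed $\varepsilon>0$, $\Omega(n^{1-\varepsilon}L/\Gamma)$ steps are necessary in the worst case. When $\Gamma$ is at most a small power of $n$ depending on $\varepsilon$, we also prove the bound $\Omega(n^{1-\varepsilon}L)$ for long steps, provided that steps toward exponentially small targets obey a fraction-to-the-boundary rule.

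## 1. Introduction

This paper determines how unbalanced the sequence in Mizuno's method [11, 12] has to be. Given a positive semi-definite integer matrix $\boldsymbol M$ of order $n$, not necessarily symmetric, and an integer vector $\boldsymbol b$, we consider the problem

**LCP** Find $(\boldsymbol x,\boldsymbol y)\ge\boldsymbol 0$ with $\boldsymbol y=\boldsymbol{Mx}+\boldsymbol b$ and $\boldsymbol{Xy}=\boldsymbol 0$.

We write $\boldsymbol X=\mathrm{diag}(\boldsymbol x)$, $\boldsymbol Y=\mathrm{diag}(\boldsymbol y)$, $\boldsymbol e=(1,\dots,1)^t$ and $\mu=\boldsymbol x^t\boldsymbol y/n$, and we call $\boldsymbol x^t\boldsymbol y$ the gap. An interior point is a positive solution of $\boldsymbol y=\boldsymbol{Mx}+\boldsymbol b$. The input size $L$ is $n^2$ plus the total bit length of the nonzero data.

The distinguishing feature of [11] is that it reaches $\boldsymbol{Xy}\le2^{-2L}\boldsymbol e$ in $O(n^{0.5}L)$ iterations from any interior point with

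$$2^{-O(L)}\boldsymbol e\le \boldsymbol{Xy}\le2^{O(L)}\boldsymbol e.\tag{1}$$

Each iteration aims the products $\boldsymbol{Xy}$ at a target $\boldsymbol v$. The first targets are close to the initial products, so $v_{max}/v_{min}$ can be exponential in $L$. The idea was developed further by Jansen, Roos, Terlaky and Vial [8]; see [6] for a recent method with a similar freedom of initial point. The classical methods, including the potential reduction algorithm of Kojima, Mizuno and Yoshise [10], use only multiples of $\boldsymbol e$ as targets and rely on a step length instead. Under (1) the analysis of [10] gives $O(nL)$ iterations.

Could the bound of [11] be attained with central or nearly central targets and well chosen step lengths? We show that it cannot, under the conditions stated in Section 2. For steps that change each variable by at most a factor of two, targets with $v_{max}/v_{min}\le\Gamma\le n^{0.5}$ require $nL/\Gamma$ iterations, up to a factor $n^\varepsilon$. So the imbalance in [11] can be lowered to $n^{0.5}$, but to no smaller power of $n$. The same example forces the algorithm of [10] to take $\Omega(n^{1-\varepsilon}L)$ iterations with any line search. Thus the advantage that [11] claims over [10] is real.

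Several lower bounds are known. Todd and Ye [15] obtained $\Omega(n^{1/3})$ iterations for long-step primal-dual methods. Bertsimas and Luo [4] obtained $\Omega(n^{0.5}L)$ for several potential reduction algorithms. Deza, Nematollahi and Terlaky [5] used redundant constraints to bend the central path. The bound of Allamigeon, Benchimol, Gaubert and Joswig [2] is exponential in $n$, but so is the input size of their example. Closest in spirit is Powell [14], who showed that Karmarkar's algorithm can creep along the boundary of a polygon for $\Omega(n)$ iterations. We know of no published bound of order larger than $n^{0.5}L$ in which both the targets and the step lengths may be chosen adaptively. Our iterates need not stay in any neighborhood of the central path.

Section 2 states the two theorems, and Section 3 proves the upper bound. We construct the example in Section 4 and analyze it in Section 5.

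## 2. The steps and the main results

A *step* from an interior point, with target $\boldsymbol v\ge\boldsymbol 0$ and length $h>0$, is defined by

$$\Delta\boldsymbol y=\boldsymbol M\Delta\boldsymbol x,\qquad \boldsymbol X\Delta\boldsymbol y+\boldsymbol Y\Delta\boldsymbol x=h(\boldsymbol v-\boldsymbol{Xy}).\tag{2}$$

The new point $(\boldsymbol x^+,\boldsymbol y^+)=(\boldsymbol x+\Delta\boldsymbol x,\boldsymbol y+\Delta\boldsymbol y)$ must be positive. For any quantity, the superscript $+$ denotes its value after the step and $\Delta$ its increment. We call the step

- *$\Gamma$-balanced* if $v_{max}\le\Gamma v_{min}$, where $\Gamma\ge1$;
- *moderate* if $(\boldsymbol x,\boldsymbol y)/2\le(\boldsymbol x^+,\boldsymbol y^+)\le2(\boldsymbol x,\boldsymbol y)$;
- *$\ell$-guarded* if $v_{min}\ge2^{-\ell}\mu$ or $(\boldsymbol x^+,\boldsymbol y^+)\ge(\boldsymbol x,\boldsymbol y)/n$.

When the Newton system is solved exactly, the steps of [11] are moderate, by the estimates in Section 3 of that paper. The steps of [10] are 1-balanced and 1-guarded, whatever their lengths.

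The following algorithm gives the upper bound. Treating the small products separately is an idea of Gondzio [7] and of Ai and Zhang [1].

**Step 1:** Put $\kappa=\Gamma/(100n)$ and $t=\min_ix_iy_i$.

**Step 2:** Stop if $\boldsymbol{Xy}\le2^{-2L}\boldsymbol e$.

**Step 3:** Put $\zeta_i=\max\{t-x_iy_i,0\}$, $h=4\kappa t/\mu$ and $v_i=(\kappa t+\max\{\kappa t,\zeta_i\})/h$.

**Step 4:** Take the step (2), replace $t$ by $(1-h+\kappa)t$, and return to Step 2.

**Theorem 1.** *Let $n\ge3$ and $1\le\Gamma\le n^{0.5}$. From any interior point satisfying (1), the algorithm stops after $O(nL/\Gamma)$ steps, all of which are $\Gamma$-balanced and moderate.*

Our main result is the next theorem. Logarithms are to base 2.

**Theorem 2.** *Fix $0<\varepsilon\le0.01$. Let $n$ be sufficiently large and let $\ell$ be an integer with $\log^2n\le\ell\le2^{n^\varepsilon}$. There are an LCP of order $n$, whose nonzero data have $O(\ell+n\log^2n)$ bits in total, and an interior point with $2^{-O(\ell)}\boldsymbol e\le\boldsymbol{Xy}\le2^{O(\ell)}\boldsymbol e$, at which all products but one are equal, with the following property. Suppose that $N$ successive $\Gamma$-balanced steps from this point halve the gap.*

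*(i) If $\Gamma\le n^{0.5}$ and the steps are moderate, then $N\ge n^{1-6\varepsilon}\ell/\Gamma$.*

*(ii) If $\Gamma\le n^{\varepsilon^4}$ and the steps are $\ell$-guarded, then $N\ge n^{1-6\varepsilon}\ell$.*

*(iii) If $\Gamma\le n^{\varepsilon^4}$, then $N\ge\min\{\lfloor n/4\rfloor,n^{1-6\varepsilon}\ell\}$ without any further condition.*

*If $\ell\ge n^2$, then $L=\Theta(\ell)$ and the initial point satisfies (1).*

A single example serves all $\Gamma$ and all algorithms. The targets and lengths may be chosen with full knowledge of the data and of the solution.

## 3. Proof of Theorem 1

We show by induction that $\sum_i\zeta_i\le\Gamma\kappa t$. The sum is zero initially. If the inequality holds, then $x_iy_i\ge t/2$, $h\le8\kappa$ and $2\kappa t\le hv_i\le(1+\Gamma)\kappa t$. So the step is $\Gamma$-balanced. Also $\|h\boldsymbol v\|\le3\kappa t\sqrt n$.

Let $\boldsymbol p=\boldsymbol X^{-0.5}\boldsymbol Y^{0.5}\Delta\boldsymbol x$ and $\boldsymbol q=\boldsymbol X^{0.5}\boldsymbol Y^{-0.5}\Delta\boldsymbol y$. By (2),

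$$\|\boldsymbol p+\boldsymbol q\|\le\sqrt{2/t}\,\|h\boldsymbol v\|+h\sqrt{n\mu}\le10\kappa\sqrt{nt}.$$

Since $\boldsymbol p^t\boldsymbol q\ge0$, we get $\|\boldsymbol p\|^2+\|\boldsymbol q\|^2\le100\kappa^2nt=\Gamma\kappa t$. Hence $\sum_i|\Delta x_i\Delta y_i|\le\Gamma\kappa t/2$. The relative change of each variable is at most $\sqrt{2\Gamma\kappa}<1/2$, so the step is moderate. Further,

$$x_i^+y_i^+=(1-h)x_iy_i+hv_i+\Delta x_i\Delta y_i\ge t^++\Delta x_i\Delta y_i .$$

As $t^+\ge t/2$, the induction is complete.

Averaging the same identity gives $\mu^+\le(1-h)\mu+3\kappa t=\mu-\kappa t$. Therefore $\mu^+-3t^+\le(1-h)(\mu-3t)$, and each step divides the positive part of $\mu/t-3$ by at least $1+\kappa$. After $O(L/\kappa)$ steps we have $\mu\le4t$ permanently, and from then on $\mu^+\le(1-\kappa/4)\mu$. Another $O(L/\kappa)$ steps finish the computation. ∎

## 4. The example

The initial point has one large product and $n-1$ small ones. A *brake* prevents the large product from being lowered quickly. If the small products are raised instead, a variable $R$, the *clock*, increases. Two *staircases* convert the growth of $R$ into oscillating signals, and two *chains* fold these signals repeatedly. A step that increases $R$ by a fraction $D$ then removes about $D^2$ from the suitably scaled products in a chain, through the second-order term $\Delta x\Delta y$. A balanced target returns only about $\Gamma D/n$. Hence $D$ is at most about $\Gamma/n$ on average.

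From now on $\varepsilon$ is fixed and $n$ is large. All $O$, $\Omega$ and $o$ estimates are uniform in $\ell$, $\Gamma$ and the steps. Put

$$\eta=2^{-\ell},\quad K=\lceil n^{\varepsilon^2}\rceil,\quad r=\lceil2\log n\rceil+1,\quad m=\lceil n^{3\varepsilon}\rceil,\quad q=\lceil\log\ell\rceil,\quad B=\lfloor n/4\rfloor .$$

**Weights.** We describe the LCP by its pairs $(x,y)$, where $x$ is a variable and $y$ is an affine function of the variables. We give a pair *weight* $w$ by repeating the constraint $x\ge0$, as in [5]. That is, we add variables $x'_2,\dots,x'_w$, pair each of them with the function $x$, and pair $x$ with $y-\sum x'_l$.

This adds a skew-symmetric matrix to $\boldsymbol M$. The $w$ products sum to $xy$, and they are equal when every $x'_l=y/w$. At an interior point $x,y>0$, and a moderate step changes each of them by at most a factor of two. Summing the $w$ equations in (2), we obtain

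$$y\Delta x+x\Delta y=T-hxy,\qquad w\tau\le T\le\Gamma w\tau,\qquad\text{where }\tau=hv_{min}.\tag{3}$$

The added variables play no further role.

**The brake** consists of $B+1$ pairs of weight 1:

$$y_0=nx_0,\qquad y_i=x_i+g_i,\quad g_i=x_0-n^4+i\quad(i=1,\dots,B).$$

**The clock** is the pair $(R,2R)$. Its weight $m_0$ is chosen to make the sum of all weights equal to $n$.

**The staircases.** For each of the two values $\omega_0=\eta^3/16$ and $\omega_0=\eta^3/8$, consider the following program in nonnegative variables $s,z,a_j,c_j$ $(0\le j<q)$. Here $a_q=z$, $c_q=\omega_0^2$ and $\rho_j=4^{2^j-1}$, and $R$ is regarded as a parameter.

$$\begin{aligned}\text{minimize }\ &s^2-2Rs+4z\\ \text{subject to }\ &2\omega_0s\le a_0+c_0,\\ &a_{j-1}\le a_j,\quad a_{j-1}\le\rho_jc_j,\quad a_{j-1}+\rho_jc_{j-1}\le a_j+\rho_jc_j\quad(1\le j\le q).\end{aligned}\tag{4}$$

We clear the denominators in each constraint. The staircase is the Karush–Kuhn–Tucker system of (4): each variable is paired with its reduced cost, and each multiplier with the slack of its constraint. These $5q+3$ pairs have weight $m$. The constraints are reflection relations in the sense of [3, 9], and a similar recursion underlies [2]. We call $4^i\omega_0$ $(0\le i<2^q)$ the *nodes* of the staircase.

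**The chains.** Put $A_j=(2/3)^{j-1}$ and $\xi=K^3/n$. To each staircase we attach $r$ levels, each with $K$ pairs $(x_{jp},y_{jp})$, $p=1,\dots,K$, of weight 1. The linear functions $y_{jp}$ and $F_j$ are defined recursively by

$$F_1=s,\qquad K(x_{jp}-y_{jp})=F_j-p\xi R,\qquad F_{j+1}=A_{j+1}R-\Big(1-\frac1r\Big)\sum_p(x_{jp}+y_{jp}).\tag{5}$$

With one pair per level, this is essentially Murty's triangular matrix [13]. We use $K$ shifted copies because a long step can make both members of a pair very small, after which the next step can increase their product greatly. The shifts allow this for only one pair per level at a time.

The staircases and chains have total weight $o(n)$, so $m_0=(3/4-o(1))n$.

**Lemma 3.** *A point $(s,z)\ge0$ extends to a feasible point of (4) if and only if $z\ge2\omega s-\omega^2$ for all nodes $\omega$.*

**Proof:** Let $\phi_j=\min\{4^{-i}a_j+4^ic_j:0\le i<2^j\}$. For $i<2^{j-1}$ and $i'=2^j-1-i$, the constraints give

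$$\begin{aligned}4^{-i}a_{j-1}+4^ic_{j-1}&=4^{-i'}(a_{j-1}+\rho_jc_{j-1})+(4^{-i}-4^{-i'})a_{j-1}\\&\le\min\{4^{-i}a_j+4^ic_j,\ 4^{-i'}a_j+4^{i'}c_j\}.\end{aligned}$$

Equality holds for all $i$ if $a_{j-1}=\min\{a_j,\rho_jc_j\}$ and $\rho_jc_{j-1}=\max\{a_j,\rho_jc_j\}$. So the largest possible value of $a_0+c_0=\phi_0$ is $\phi_q$. The condition $2\omega_0s\le\phi_q$ is the stated one. ∎

**Lemma 4.** *The matrix of the example is positive semi-definite. There is an interior point with $x_0=n^4$ and $R=\eta^3$ at which every product except $x_0y_0$ equals $t_0=2\eta^6/m_0$.*

**Proof:** The brake contributes $nx_0^2+\sum_i(x_i^2+x_ix_0)\ge0$ to $\boldsymbol x^t\boldsymbol{Mx}$. A staircase together with half of the clock contributes $2s^2-2Rs+R^2\ge(s^2+R^2)/3$.

In its chain put $W_j=\sum_p(x_{jp}+y_{jp})$. From $4xy=(x+y)^2-(x-y)^2$ we get

$$4K\sum_px_{jp}y_{jp}\ge W_j^2-\max_p(F_j-p\xi R)^2.$$

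For $j=1$ the maximum is at most $2s^2+2R^2$. For $j\ge2$ it is at most $((1-1/r)|W_{j-1}|+|R|)^2\le W_{j-1}^2+rR^2$. Summing over $j$, the chain contributes at least $-r^2(s^2+R^2)/(4K)$. As $K\ge r^2$, the first assertion follows.

Program (4) is strictly feasible and has bounded level sets. So its logarithmic barrier problem with parameter $mt_0$ has a solution, at which all weighted pairs have product $mt_0$. In the brake, and level by level in the chains, $x-y$ is prescribed, and we take the positive solution of $xy=t_0$. The clock has product $m_0t_0$. Finally we split each weighted product equally. ∎

This is our initial point. The proof below uses $x_0$ and $R$ exactly, but the other products only up to a factor 1.01, so a nearby rational point serves as well.

There are $O(n)$ nonzero data. Those of the staircases are integers with $\Theta(\ell)$ bits in total. The only fractions occur in the chains, and they have the common denominator $2nK(3r)^r=2^{O(\log^2n)}$. Multiplying $\boldsymbol M$ and $\boldsymbol b$ by this number rescales $\boldsymbol y$ and the targets and affects none of the definitions in Section 2. This proves the assertions on sizes in Theorem 2. We work with the unscaled data.

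## 5. Proof of Theorem 2

We treat two cases together. In *Case I*, $\Gamma\le n^{0.5}$ and the steps are moderate; we put $D_0=\Gamma n^{-1+5\varepsilon}$. In *Case II*, $\Gamma\le n^{\varepsilon^4}$ and the steps are arbitrary; we put $D_0=n^{-1+2\varepsilon}$. Let

$$\nu_-=K^2/(\Gamma n),\qquad\nu_+=4\Gamma K^2/n,\qquad\beta=KD_0 .$$

In both cases

$$D_0\ge n^{-1+2\varepsilon},\qquad\nu_+\le n^{-1.5\varepsilon}D_0,\qquad K\xi=o(D_0),\qquad\beta=o(1).\tag{6}$$

Every pair satisfies

$$x^+\le2x+T/y,\qquad\text{and}\qquad x^+y^+\le xy+2T\ \text{ if }y^+\le2y.\tag{7}$$

The first inequality follows from $yx^++xy^+=(2-h)xy+T$. For the second, write $x^+y^+=(1-h)xy+T+\Delta x\Delta y$. If both increments are positive, then $\Delta x\Delta y\le y\Delta x\le T$. If both are negative, then $\Delta x\Delta y\le y|\Delta x|\le hxy$. Otherwise $\Delta x\Delta y\le0$.

**Scaling by the clock.** Let $T_R$ be the value of $T$ for the clock, and define

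$$\lambda=\frac{T_R}{2R^2},\qquad\gamma=\frac{\lambda-h}2,\qquad d=\frac\lambda{1+\gamma},\qquad D=\lambda+h.$$

By (3), $R^+=(1+\gamma)R$. For a pair of weight $w$, dividing $yx^++xy^+=(2-h)xy+T$ by $RR^+$ gives

$$\frac yR\,\Delta\Big(\frac xR\Big)+\frac xR\,\Delta\Big(\frac yR\Big)=d\Big(\nu-\frac{xy}{R^2}\Big),\qquad\nu=\frac{2T}{T_R}\in\Big[\frac w{\Gamma n},\frac{4\Gamma w}n\Big].\tag{8}$$

(If $\boldsymbol v=\boldsymbol 0$, then $d=0$ and we take any $\nu$ in this interval.)

For pair $p$ of level $j$ of a chain, we suppress $j$ and put

$$(\hat x_p,\hat y_p)=\frac KR(x_{jp},y_{jp}),\quad u_p=\hat x_p\hat y_p,\quad\sigma_p=\hat x_p+\hat y_p,\quad\theta_p=\frac{\hat x_p-\hat y_p}{\sigma_p},\quad f_j=\frac{F_j}R.$$

Note that $1-\theta_p^2=4u_p/\sigma_p^2$. With $\langle\cdot\rangle$ denoting the average over a level, (5) becomes

$$\hat x_p-\hat y_p=f_j-p\xi,\qquad f_{j+1}=A_{j+1}-(1-1/r)\langle\sigma_p\rangle .\tag{9}$$

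By (8), $\hat y_p\Delta\hat x_p+\hat x_p\Delta\hat y_p=d(\nu_p-u_p)$ for some $\nu_p\in[\nu_-,\nu_+]$. Put $\delta_p=d(\nu_p-u_p)/\sigma_p$. Solving for the increments, we find

$$\Delta\hat x_p=\frac{\hat x_p}{\sigma_p}\Delta f_j+\delta_p,\qquad\Delta\hat y_p=-\frac{\hat y_p}{\sigma_p}\Delta f_j+\delta_p,\qquad\Delta\sigma_p=\theta_p\Delta f_j+2\delta_p,\tag{10}$$

$$u_p^+=(1-d)u_p+d\nu_p-\frac{u_p}{\sigma_p^2}(\Delta f_j)^2+\theta_p\delta_p\Delta f_j+\delta_p^2.\tag{11}$$

**The induction.** We call an iterate *early* if $R<\eta^2$ and $g_B>\eta$ hold at it and at all preceding iterates. We attach four numbers to each iterate:

- $S$ is the sum of the preceding step lengths;
- $t$ is $t_0$ plus the sum of the preceding values of $\tau$;
- $\Phi=D_0^{-2\varepsilon}\sum u_p^{1+\varepsilon}$, summed over all $2rK$ chain pairs;
- $\Psi$ is initially 0 and is updated by $\Psi^+=(1-d/2)\Psi+D^2$.

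We shall prove that every step from an early iterate has $\lambda\le1$ and preserves the following properties.

**(P1)** $S\le n^{-3}$.

**(P2)** $\Phi+\Psi\le(3+S)\beta$.

**(P3)** In Case II, $xy/R^2$ is within distance $\Psi$ of $[m/(\Gamma n),4\Gamma m/n]$ for each staircase pair.

**(P4)** In Case II, $\sigma_p\ge\nu_-/16-5S$ for each chain pair.

They hold initially, since then $\nu_-\le u_p\le\nu_+$ and $\sigma_p\ge2\sqrt{u_p}$, while (6) gives

$$rK\nu_+^{1+\varepsilon}\le D_0^{1+2\varepsilon}.\tag{12}$$

In Lemmas 5–9 we consider a step from an early iterate. We assume that (P1)–(P4) have held so far and that $\lambda\le1$ in this and all preceding steps. The possibility $\lambda>1$ is excluded afterwards.

Since $2(R^+)^2\ge2(1-h)R^2+m_0\tau$ in every step, (P1) implies

$$nt\le8R^2,\qquad R\ge\eta^3/2.\tag{13}$$

In Case I, (7) shows that each staircase or chain pair of weight $w$ has $xy\le2\Gamma wt\le16\Gamma wR^2/n$. In Case II, $\beta=o(m/(\Gamma n))$ and we use (P1)–(P4). Thus, with $(x,y)$ denoting any staircase pair,

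$$\text{Case I:}\qquad\frac{xy}{R^2}\le\frac{16\Gamma m}n,\qquad u_p\le4\nu_+;\tag{14}$$

$$\text{Case II:}\qquad\frac m{2\Gamma n}\le\frac{xy}{R^2}\le\frac{16\Gamma m}n,\qquad u_p\le n^{-1/3},\qquad\sigma_p\ge\frac{\nu_-}{32}.\tag{15}$$

We begin with the brake.

**Lemma 5.** *If $g_i>\eta$ at the current and all preceding iterates, then $x_i\le\eta$, $x_i^+\le\eta$ and $g_i^+>-\eta$. Moreover, $x_0^+>n^4-B-1$, and (P1) is preserved.*

**Proof:** For pairs of weight 1 we have $T\le n\tau\le2T_R\le4\eta^4$. For the pair $(x_0,y_0)$, (3) reads

$$\Delta x_0=\frac T{2nx_0}-\frac{hx_0}2,\tag{16}$$

so $\Delta x_0\le4\eta^4$.

Assume inductively that $x_iy_i\le2nt$. Since $y_i>\eta$, (13) gives $x_i\le16\eta^3$, and (7) gives $x_i^+\le36\eta^3\le\eta$. Hence $\Delta y_i=\Delta x_i+\Delta x_0<y_i$, and (7) yields $x_i^+y_i^+\le2nt^+$. Also $g_i^+=y_i^+-x_i^+>-\eta$.

The case $i=B$ gives the bound on $x_0^+$. Summing (16) over the steps so far, we obtain $S^+(n^4-B-1)/2\le B+2$. Therefore $S^+\le n^{-3}$. ∎

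In particular $h\le n^{-3}$. It follows that $d\le\min\{1,D\}$ and $D\le1.5d+h$. Next we show that a step with $D\ge D_0$ moves the input of one of the chains.

**Lemma 6.** *If $D\ge D_0$, then one of the two chains satisfies*

$$|f_1|\le1,\qquad|f_1^+|\le1,\qquad|\Delta f_1|\ge D/25.\tag{17}$$

*In Case II, for every value of $D$, both chains satisfy $|\Delta f_1|\le3D$, and (P3) is preserved.*

**Proof:** For a staircase, let $G$ be the sum of its products, and let $\chi$ be the largest of the numbers $|\Delta x|/x$ and $|\Delta y|/y$ over its pairs. By (14) and (15), $G/R^2=O(q\Gamma m/n)=o(1)$. By weak duality, the current objective value in (4) exceeds that of any feasible point by at most $G$. Comparison with $s=z=0$ gives $0<s\le3R$. We also have

$$\Delta f_1=\frac{\Delta s/R-\gamma f_1}{1+\gamma}.\tag{18}$$

First consider Case II. Over the pairs of the staircase,

$$\sum\Delta x\Delta y=2(\Delta s)^2-2\Delta s\Delta R\ge(\Delta s)^2-(\Delta R)^2.$$

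Square (3), divide by $xy$, and sum. By (8) and (15), $\sum(T-hxy)^2/(xy)=O(q\Gamma^3m/n)R^2D^2$. Since $|\Delta R|\le RD/2$, we obtain

$$\sum xy\Big[\Big(\frac{\Delta x}x\Big)^2+\Big(\frac{\Delta y}y\Big)^2\Big]+2(\Delta s)^2\le\Big(\frac12+o(1)\Big)R^2D^2.\tag{19}$$

Thus $|\Delta s|\le RD$, and $|\Delta f_1|\le3D$ by (18). Also $\chi\le D\sqrt{2\Gamma n/m}$. Finally, (19) gives

$$\Big|\Delta\Big(\frac xR\Big)\Delta\Big(\frac yR\Big)\Big|=\frac{xy}{R^2}\cdot\frac{|\Delta x/x-\gamma|\,|\Delta y/y-\gamma|}{(1+\gamma)^2}\le D^2.$$

By (8), the new value of $xy/R^2$ is therefore within $D^2$ of $(1-d)xy/R^2+d\nu$. This preserves (P3).

Now let $D\ge D_0$. In both cases

$$\chi G/R^2=o(D).\tag{20}$$

In Case II this follows from the bound on $\chi$ just proved. In Case I it follows from $\chi\le1$ and $q\Gamma m/n=o(D_0)$.

Let $\omega$ be the power of two with $8\omega\le R<16\omega$. Since $\eta^3/2\le R<\eta^2$, the numbers $\omega$ and $4\omega$ are consecutive nodes of one of the staircases. For that staircase, Lemma 3 shows that

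$$w_1=z-2\omega s+\omega^2,\qquad w_2=z-8\omega s+16\omega^2$$

are nonnegative on the feasible set. It also shows that their common zero $(s^*,z^*)=(2.5\omega,4\omega^2)$ extends to a feasible point.

The objective minus its value at $(s^*,z^*)$ equals $(s-s^*)^2+\pi_1w_1+\pi_2w_2$, where

$$\pi_1+\pi_2=4,\qquad\pi_1+4\pi_2=R/\omega-2.5\in[5.5,13.5].$$

Hence $\pi_1,\pi_2\ge1/2$. It follows that $w_1+w_2\le2G$ and $|s-s^*|=o(R)$, so $1/7\le f_1\le1/3$.

Moving the variables of (4) by $\pm1/\chi$ times their increments preserves feasibility. Therefore $|\Delta w_i|\le\chi w_i$, which is also true if $\chi=0$. Thus $6\omega|\Delta s|=|\Delta w_1-\Delta w_2|\le2\chi G$, and $\Delta s/R=o(D)$ by (20). Since $0.49D\le\gamma\le1/2$, (18) gives (17). ∎

We now bound the terms that can increase $u_p$. Put

$$Z_p=du_p+\frac{u_p}{2\sigma_p^2}(\Delta f_j)^2 .$$

**Lemma 7.** *Property (P4) is preserved. If $D\ge D_0$, then $\langle|\delta_p|\rangle\le D/\sqrt K$ on every level. Moreover, for every value of $D$,*

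$$u_p^+\le u_p-Z_p+13\nu_+d+H_p,\tag{21}$$

*where $H_p=0$ in Case I. In Case II, $H_p\ge0$, and the sums over all chain pairs satisfy*

$$\sum u_p^\varepsilon H_p\le D_0^{2\varepsilon}D^2,\qquad\sum H_p^{1+\varepsilon}=o(K^\varepsilon)D^{2+2\varepsilon}.\tag{22}$$

**Proof:** In Case I, neither $\hat x_p$ nor $\hat y_p$ is more than tripled. Hence $c=\sigma_p\delta_p$ satisfies $|c|\le4u_p$, and $|c|\le4\nu_+d$ by (14). It follows that

$$\delta_p^2\le\frac{c^2}{4u_p}\le4\nu_+d,\qquad|\delta_p\Delta f_j|\le\frac{u_p}{2\sigma_p^2}(\Delta f_j)^2+\frac{c^2}{2u_p}.$$

Together with (11), these give (21). If $D\ge D_0$, then $|\delta_p|\le D/K$ by (6).

In Case II put $\alpha_p=\nu_+/\sigma_p+n^{-1/6}$. By (15), $|\delta_p|\le\alpha_pD$ and $\alpha_p=O(\Gamma^2)$. By (9), all but at most one of the pairs of a level have $\sigma_p\ge\xi/2$, and hence $\nu_+/\sigma_p\le8\Gamma/K$. So the sum of the $\alpha_p$ over a level is $O(\Gamma^2)$. This proves the bound on $\langle|\delta_p|\rangle$.

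By (9) and (10), it also gives $|\Delta f_{j+1}|\le|\Delta f_j|+O(\Gamma^2D/K)$. By Lemma 6, $|\Delta f_j|\le4D$ on all levels. Thus (11) gives (21) with

$$H_p=(4\alpha_p+\alpha_p^2)D^2=O(\Gamma^2\alpha_pD^2).$$

We have $u_p^\varepsilon\alpha_p\le\nu_+^{2\varepsilon}(\nu_+/\sigma_p)^{1-2\varepsilon}+n^{-1/6}=O(\Gamma^2\nu_+^{2\varepsilon})$. The two sums in (22) are therefore $O(rK\Gamma^4\nu_+^{2\varepsilon}D^2)$ and $O(r\Gamma^5D^{2+2\varepsilon})$. Now (22) follows from (6) and $\Gamma\le n^{\varepsilon^4}$.

For (P4), note that (10) gives

$$\Delta\sigma_p\ge-5D+2d\nu_-/\sigma_p\ge-8d-5h+2d\nu_-/\sigma_p.$$

There are three possibilities.

- If $\sigma_p\le\nu_-/4$, then $\sigma_p^+\ge\sigma_p-5h$.
- If $\sigma_p>\nu_-/4$ and $16d\le\sigma_p$, then $\sigma_p^+\ge\nu_-/8-5h$.
- If $16d>\sigma_p$, then $\sigma_p\sigma_p^+\ge\hat y_p\hat x_p^++\hat x_p\hat y_p^+=(2-d)u_p+d\nu_p\ge d\nu_-$, so $\sigma_p^+\ge\nu_-/16$.

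In each of them $\sigma_p^+\ge\min\{\sigma_p,\nu_-/16\}-5h$. ∎

The central estimate concerns the loss

$$E=\sum\frac{u_p^{1+\varepsilon}}{\sigma_p^2}(\Delta f_j)^2,$$

summed over all chain pairs. If $E$ were small, the folds would preserve the displacement of the signal while shrinking its range, which is impossible.

**Lemma 8.** *If $D\ge D_0$, then $E\ge K^\varepsilon D^{2+2\varepsilon}$.*

**Proof:** Suppose not, and consider the chain that satisfies (17). We first prove that

$$|\Delta f_j|\ge(1-2/r)^{j-1}D/25\ge D/250\qquad(1\le j\le r).\tag{23}$$

Assume (23) for some $j<r$. Call a pair of level $j$ *bad* if $|\delta_p|>|\Delta f_j|/(4r^2)$, or if both $\sigma_p>|\Delta f_j|/2$ and $\theta_p^2<1-r^{-2}$. By Lemma 7 there are $O(r^2\sqrt K)$ pairs of the first kind. A pair of the second kind has $u_p/\sigma_p^2>1/(4r^2)$ and contributes $\Omega(r^{-4}D^{2+2\varepsilon})$ to $E$, so there are $O(r^4K^\varepsilon)$ of these. Hence at most $K/r^2$ pairs are bad. Call the others *good*.

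Let $p$ be good with $\sigma_p\le|\Delta f_j|/2$. If $\Delta f_j>0$, then

$$0<\hat y_p^+=(\hat y_p/\sigma_p)(\sigma_p-\Delta f_j)+\delta_p$$

gives $\hat y_p/\sigma_p<1/(2r^2)$, that is, $\theta_p>1-r^{-2}$. If $\Delta f_j<0$, then $\hat x_p^+>0$ gives $\theta_p<-(1-r^{-2})$ in the same way. Consequently every good pair has $|\theta_p|\ge1-r^{-2}$.

The numbers $\theta_p$ of the good pairs have a common sign. If $f_j\notin[0,K\xi]$, this follows from (9). Otherwise each good pair has $\sigma_p=|f_j-p\xi|/|\theta_p|\le2K\xi\le|\Delta f_j|/2$, so $\theta_p$ has the sign of $\Delta f_j$. Thus $|\langle\theta_p\rangle|\ge1-3r^{-2}$, and (9) and (10) give

$$|\Delta f_{j+1}|\ge\Big(1-\frac1r\Big)\Big[\Big(1-\frac3{r^2}\Big)|\Delta f_j|-\frac{2D}{\sqrt K}\Big]\ge\Big(1-\frac2r\Big)|\Delta f_j|.$$

This proves (23).

Let $J$ be the first index with $A_J<D/500$. Since $A_r\le1/n$, we have $J\le r$. We next prove that

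$$|f_j|\le A_j,\qquad|f_j^+|\le A_j\qquad(1\le j\le J).\tag{24}$$

For $j=1$ this is part of (17). Assume it for some $j<J$, and put $e_p=\min\{\hat x_p,\hat y_p\}$. Here $K\xi=o(A_j)$, so $\sigma_p=|f_j-p\xi|+2e_p\le2A_j+2e_p$.

Let $I$ be the set of pairs of level $j$ with $e_p\ge A_j/100$. Such a pair has $\sigma_p\le202e_p$ and $u_p\ge e_p^2$. By (23), it contributes $\Omega(e_p^{2\varepsilon}D^2)$ to $E$. Therefore

$$\sum_{p\in I}e_p\le\Big(\sum_{p\in I}e_p^{2\varepsilon}\Big)^{1/(2\varepsilon)}=O(\sqrt K\,D).$$

Since $D\le500A_j$, we get $\langle e_p\rangle\le A_j/50$.

Dividing $\hat y_p\hat x_p^++\hat x_p\hat y_p^+=2u_p+\sigma_p\delta_p$ by $\max\{\hat x_p,\hat y_p\}$ shows that $e_p^+\le2e_p+2|\delta_p|$. So $\langle e_p^+\rangle\le A_j/20$. Both $\langle\sigma_p\rangle$ and $\langle\sigma_p^+\rangle$ are therefore at most $A_j+K\xi+A_j/10\le2A_{j+1}$. By (9), (24) holds for $j+1$.

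Finally, (24) gives $|\Delta f_J|\le2A_J<D/250$, which contradicts (23). ∎

**Lemma 9.** *We have*

$$\Phi^+\le(1-d/2)\Phi-D^2+\beta D,\tag{25}$$

*and (P2) is preserved.*

**Proof:** If $0<u^+\le u-Z+Q$ with $u>0$ and $Z,Q\ge0$, then

$$(u^+)^{1+\varepsilon}\le u^{1+\varepsilon}-u^\varepsilon Z+2u^\varepsilon Q+2Q^{1+\varepsilon}.$$

For $Z\ge Q$ this follows from $(u^+)^{1+\varepsilon}\le u^\varepsilon u^+$. For $Z<Q$, the mean value theorem bounds the increase by $2(u^\varepsilon+Q^\varepsilon)(Q-Z)$.

Apply this inequality to (21), use $26u^\varepsilon\nu_+\le u^{1+\varepsilon}/2+O(\nu_+^{1+\varepsilon})$, and sum over the pairs. By (12) and (22),

$$D_0^{2\varepsilon}\big[\Phi^+-(1-d/2)\Phi\big]\le-E/2+o(K^\varepsilon)\,D\max\{D,D_0\}^{1+2\varepsilon}.$$

If $D\ge D_0$, Lemma 8 makes the right side at most $-D^{2+2\varepsilon}\le-D_0^{2\varepsilon}D^2$. If $D<D_0$, it is at most $(K-1)D_0^{1+2\varepsilon}D\le D_0^{2\varepsilon}(\beta D-D^2)$. This proves (25). Consequently

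$$\Phi^++\Psi^+\le(1-d/2)(\Phi+\Psi)+\beta(1.5d+h)\le(3+S^+)\beta.$$

∎

Suppose that a step from an early iterate had $\lambda>1$, and take the first such step. Dividing its length by $\lambda$ gives a step with the same target and with $\lambda=1$. It still ends at an interior point, and it is moderate if the original step was. Lemma 9 then gives $1\le D^2\le\Psi^+\le4\beta$, contrary to (6). The induction is complete.

It remains to count the steps. By Lemma 5, every step from an early iterate ends with a gap of at least $n(n^4-B-1)^2$. This exceeds half of the initial gap $n^9+(n-1)t_0$. So there is a first iterate that is not early, and its index $N'$ is less than $N$. At this iterate $R\ge\eta^2$ or $g_B\le\eta$.

*Suppose that $R\ge\eta^2$.* The clock has grown by a factor of at least $2^\ell$, and $R^+\le(1+D/2)R$ in each step. Hence $\sum D\ge\ell$, where the sum is over the first $N'$ steps. Summing (25), and using $\Phi\le\beta$ at the initial point, we get $\sum D^2\le\beta+\beta\sum D\le2\beta\sum D$. By the Cauchy–Schwarz inequality,

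$$N'\ge\frac{(\sum D)^2}{\sum D^2}\ge\frac\ell{2KD_0}.$$

This is at least $n^{1-6\varepsilon}\ell/\Gamma$ in Case I and at least $n^{1-6\varepsilon}\ell$ in Case II, as (i)–(iii) require.

*Suppose that $g_B\le\eta$.* Let $k_i$ be the first index at which $g_i\le\eta$, and let $k_0=0$. By Lemma 5 and the definition of $g_i$, we have $y_i>g_i>1-\eta$ at iterate $k_{i-1}$ and $y_i\le2\eta$ at iterate $k_i$. In particular $k_i>k_{i-1}$, so $N'\ge B$. This completes the proof of (iii).

Now let the steps be $\ell$-guarded, as moderate steps are. We claim that $y_i^+\ge y_i/n$ in each step before iterate $k_i$. Only steps with $v_{min}\ge\eta\mu$ need an argument. For these, $\mu\ge x_0^2$ gives $h=\tau/v_{min}\le4\eta^3/x_0^2$. So $\Delta g_i\ge-\eta/2$ by (16), and $y_i^+>g_i^+\ge g_i/2\ge y_i/4$. The claim follows.

Hence $k_i-k_{i-1}\ge(\ell-2)/\log n$, and

$$N'\ge B(\ell-2)/\log n\ge n^{1-6\varepsilon}\ell.$$

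This completes the proof of (i) and (ii). ∎

## 6. Conclusions

For moderate steps and $1\le\Gamma\le n^{0.5}$, the worst-case number of $\Gamma$-balanced steps from the initial points allowed in [11] lies between $\Omega(n^{1-\varepsilon}L/\Gamma)$ and $O(nL/\Gamma)$. The bound $O(n^{0.5}L)$ therefore survives when the imbalance of the targets is reduced from $2^{O(L)}$ to $n^{0.5}$, and it fails for every smaller power of $n$. With central targets, guarded steps of arbitrary length still need $\Omega(n^{1-\varepsilon}L)$ iterations, even when only one initial product is out of place.

These results count exact Newton steps of the form (2). They give no lower bound on arithmetic operations, and they do not cover directions computed with approximate scalings. The threshold on $n$ in Theorem 2 is very large, and the example is not a linear program. We leave open whether the same bounds hold for skew-symmetric $\boldsymbol M$, whether the guard can be removed from (ii), and what the dependence on $\Gamma$ is for long steps when $\Gamma>n^{\varepsilon^4}$.
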